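# The exact within-family Kullback–Leibler risk in high-dimensional Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint prediction of $\beta n$ future responses from $\alpha n$ past responses in a linear model with $n$ coefficients, independent Gaussian covariates and a common known noise variance. The Kullback–Leibler loss is averaged over the design. We find the limit of the normalized minimax risk among Gaussian predictive densities with arbitrary data-dependent mean and covariance. The parameter space is a ball $\{n^{-1}\sum|\theta_i|^q\le\epsilon\}$ with $q>0$, or the set of $\epsilon n$-sparse vectors ($q=0$) with $\epsilon<\min(1,\alpha)$. The limit is a variational formula involving the within-family risk for a single normal mean. The same formula gives the limits for product Gaussian densities and for unrestricted densities. It follows that the Gaussian family is asymptotically minimax if and only if $q=2$, and that diagonal covariances always lose strictly more. Over sparse vectors, the ratio of the Gaussian to the unrestricted minimax risk tends to $1+\beta/\alpha$ as $\epsilon\to0$ and to $1/\epsilon$ as $\beta\to\infty$. The procedure used for the upper bound is not computationally efficient.

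*AMS subject classifications.* Primary 62C20; secondary 62M20, 62J05, 60B20.

*Keywords.* Predictive density, within-family risk, minimax, sparsity, random design, proportional asymptotics.

## 1. Introduction and main result

### 1.1 Background

A Gaussian forecast is specified by a mean and a covariance, and is much easier to use than a general high-dimensional density. We ask how much accuracy this convenience costs in the following model.

**Regression model with Gaussian design**
$$\textbf{M.1}\qquad X=A\theta+Z,\qquad Y=B\theta+Z'.$$
Here $\theta\in\mathbb R^n$ is unknown. The matrices $A$ and $B$ have $m_1$ and $m_2$ rows and independent $N(0,1/n)$ entries. The noises are standard normal, independent of each other and of the designs. Throughout,
$$m_1/n\to\alpha\in(0,\infty),\qquad m_2/n\to\beta\in(0,\infty).$$
A predictive density $\hat p$ for $Y$ may depend on $(X,A,B)$. Its risk is
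$$\rho(\theta,\hat p)=\mathbb E\,\mathrm{KL}\big(N(B\theta,I)\,\big\|\,\hat p\big),\tag{1.1}$$
where the expectation is over $X$ and both designs.

We compare four classes, $\mathcal D\supset\mathcal G\supset\mathcal G[p]\supset\mathcal G[1]$. They consist of all densities, all Gaussian densities, Gaussian densities with diagonal covariance, and Gaussian densities with covariance proportional to $I$. Means and covariances are arbitrary functions of the data. The parameter spaces are
$$\Theta_n=\Big\{\theta\in\mathbb R^n:\ n^{-1}\sum_i|\theta_i|^q\le\epsilon\Big\},\qquad 0\le q<\infty,\tag{1.2}$$
with $|x|^0=\mathbb 1\{x\neq0\}$. When $q=0$, the nonzero coordinates may have any size.

Earlier calculations of within-family risk concern a simpler model.

**Orthogonal model**
$$\textbf{M.2}\qquad X\sim N(\theta,\gamma^{-1}I),\qquad Y\sim N(\theta,s^{-1}I),\qquad r=\gamma/s.$$
Xu and Liang (2010) showed that Gaussian densities are asymptotically minimax in M.2 over Euclidean balls and Sobolev ellipsoids. Mukherjee and Johnstone (2012) studied the best risk attainable within the Gaussian classes above. Under concentration conditions on a location estimate, they expressed the best risk in $\mathcal G[1]$ through its mean square error. For a vanishing fraction of nonzero coordinates, they found that $\mathcal G[p]$ misses the unrestricted minimax risk (Mukherjee and Johnstone, 2015) by the factor $1+r^{-1}$.

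Their 2012 paper poses the problem in the regression model of George and Xu (2008) and anticipates a link with M.2. Its calculations, however, cover only orthogonal designs and diagonal covariances.

**Our contributions.** We determine the minimax risk of the full class $\mathcal G$ in M.1, including the constant, and make the link with M.2 exact. The formula identifies the spaces (1.2) on which the Gaussian family is efficient. It also shows that the off-diagonal part of the covariance matters to first order.

Our starting point is the formula for the mutual information in M.1 under an i.i.d. prior. It was predicted by Tanaka (2002) and Guo and Verdú (2005). Reeves and Pfister (2016) proved it under a single-crossing condition, and Barbier and Macris (2019) and Barbier et al. (2019) proved it without that condition. It gives the Bayes risk in $\mathcal D$. The Bayes risk in $\mathcal G$ is not a mutual information: it depends on the whole spectrum of the posterior covariance.

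The approximation to this covariance that we use is the one suggested by linear response in the adaptive Thouless–Anderson–Palmer (TAP) method (Opper and Winther, 2001) and by expectation propagation (Minka, 2001). For rigorous TAP results in linear models, see Qiu and Sen (2022) and Celentano et al. (2023). We need only a trace-norm approximation, and include a proof. It uses the cavity method (Mézard, 1989) and the device of revealing a few coordinates (Montanari, 2008).

The passage to minimax risk is in the spirit of Donoho and Johnstone (1994). Their coordinatewise reduction is unavailable in regression. We instead build a list of candidate forecasts and select among them by estimating their predictive losses on held-out rows.

### 1.2 Description of the main results

**Notation and preliminaries.** Let $\vartheta$ have law $\pi$ on $\mathbb R$, let $W$ be an independent Brownian motion, and put $S_\omega=\omega\vartheta+W_\omega$. Thus $S_\omega/\omega$ is a normal observation of $\vartheta$ with precision $\omega$. Write
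$$I(\omega)=I(\vartheta;S_\omega),\qquad \eta_\omega(y)=\mathbb E[\vartheta\mid S_\omega=y],$$
$$V_\omega=\operatorname{Var}(\vartheta\mid S_\omega)=\eta_\omega'(S_\omega),\qquad \operatorname{mmse}(\omega)=\mathbb EV_\omega .$$
We use the standard relations
$$I'=\tfrac12\operatorname{mmse},\qquad \operatorname{mmse}'(\omega)=-\mathbb EV_\omega^2,\qquad \operatorname{mmse}(\omega)\le1/\omega;\tag{1.3}$$
see Reeves and Pfister (2016, Section III-A). For $a,\omega>0$, let
$$\psi_a(\omega)=\tfrac12\{\omega-a-a\log(\omega/a)\}.$$

Call $\pi$ *regular at $\alpha$* if it has compact support, is not a point mass, and $I+\psi_\alpha$ has a unique global minimizer $\gamma$, with positive second derivative there. Other local minima are allowed. With $\bar v=\operatorname{mmse}(\gamma)$, the first- and second-order conditions read
$$\gamma(1+\bar v)=\alpha,\qquad \gamma^2\,\mathbb EV_\gamma^2<\alpha.\tag{1.4}$$
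Almost every dilation of a nondegenerate compactly supported law is regular (Lemma 2.1).

Consider the univariate model M.2 with prior $\pi$, past precision $\gamma$ and future precision $s$. The Bayes risks among all densities, Gaussian densities and plug-in densities are, respectively,
$$\begin{gathered}\varrho_{\mathcal D}(s)=I(\gamma+s)-I(\gamma),\qquad \varrho_{\mathcal G}(s)=\tfrac12\mathbb E\log(1+sV_\gamma),\\ \varrho_{\mathcal G[p]}(s)=\varrho_{\mathcal G[1]}(s)=\tfrac12s\bar v.\end{gathered}\tag{1.5}$$
The subscripts name the classes in M.1 to which these risks will correspond. For each class $\mathcal C$, define
$$T_{\mathcal C}(\pi,\alpha)=\min_{s\ge0}\big\{\varrho_{\mathcal C}(s)+\psi_{\alpha+\beta}(\gamma+s)\big\}-\psi_\alpha(\gamma).\tag{1.6}$$
For $\mathcal G[p]$ and $\mathcal G[1]$, the minimizer is $s=\beta/(1+\bar v)$, and (1.6) equals $\frac\beta2\log(1+\bar v)$. Finally, let
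$$\mathfrak M(\alpha)=\Big\{\pi\text{ regular at }\alpha:\int|x|^q\,d\pi<\epsilon\Big\},\qquad R_{\mathcal C}=R_{\mathcal C}(\alpha)=\sup_{\pi\in\mathfrak M(\alpha)}T_{\mathcal C}(\pi,\alpha).$$

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Euclidean, operator and trace norms. The letter $K$ denotes constants that do not depend on $n$.

**Results.** The main theorem needs no assumption about phase transitions. Regularity enters only in the definition of the supremum.

**Theorem 1.1.** *Suppose that $q>0$ and $\epsilon>0$, or that $q=0$ and $0<\epsilon<\min(1,\alpha)$. In model M.1, for each $\mathcal C\in\{\mathcal D,\mathcal G,\mathcal G[p],\mathcal G[1]\}$,*
$$\lim_{n\to\infty}\frac1n\inf_{\hat p\in\mathcal C}\ \sup_{\theta\in\Theta_n}\rho(\theta,\hat p)=R_{\mathcal C}\in(0,\infty).$$

If $q=0$ and $\alpha<\epsilon<1$, the minimax risk is eventually infinite, because $\Theta_n$ contains a coordinate subspace on which $A$ has a kernel.

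**Theorem 1.2.** *Under the assumptions of Theorem 1.1, the following hold.*

*[a] We have $R_{\mathcal D}\le R_{\mathcal G}<R_{\mathcal G[p]}=R_{\mathcal G[1]}$. Moreover, $R_{\mathcal D}=R_{\mathcal G}$ if and only if $q=2$.*

*[b] Let $q=0$, fix $\alpha,\beta$, and put $r=\alpha/\beta$. As $\epsilon\to0$,*
$$R_{\mathcal G}\sim R_{\mathcal G[p]}\sim r^{-1}\epsilon\log\epsilon^{-1},\qquad R_{\mathcal D}\sim(1+r)^{-1}\epsilon\log\epsilon^{-1}.$$

*[c] Let $q=0$ and fix $\alpha,\epsilon$. Then $R_{\mathcal G[p]}$ is proportional to $\beta$, whereas as $\beta\to\infty$,*
$$R_{\mathcal G}\sim\tfrac12\log\beta,\qquad R_{\mathcal D}\sim\tfrac\epsilon2\log\beta.$$

Thus the full Gaussian family is sub-optimal at every sparsity level covered by Theorem 1.1. The factor $1+r^{-1}$ of the orthogonal model appears at the sparse end. For long horizons, modelling the shape of the covariance reduces the risk from linear to logarithmic order in $\beta$.

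The last result identifies $T_{\mathcal C}$ as a Bayes risk and describes the optimal shape. For the prior $\pi^{\otimes n}$, let $\hat\theta=\mathbb E[\theta\mid X,A]$ and put
$$\begin{gathered}h=A^\top(X-A\hat\theta)+\gamma\hat\theta,\qquad v_i=\eta_\gamma'(h_i),\\ D=\operatorname{diag}(v_i),\qquad H=A^\top A+D^{-1}-\gamma I.\end{gathered}\tag{1.7}$$
Let $H\vee c$ be obtained from $H$ by raising all eigenvalues below $c$ to $c$.

**Theorem 1.3.** *If $\pi$ is regular at $\alpha$, then for each of the four classes,*
$$\frac1n\inf_{\hat p\in\mathcal C}\int\rho(\theta,\hat p)\,\pi^{\otimes n}(d\theta)\to T_{\mathcal C}(\pi,\alpha).$$
*In $\mathcal G$, the limit is attained by $N\big(B\hat\theta,\ I+B(H\vee c)^{-1}B^\top\big)$ for every sufficiently small constant $c>0$.*

### 1.3 Organization of the paper

Section 2 proves Theorem 1.3. Section 3 proves Theorems 1.1 and 1.2. Auxiliary lemmas are in the Appendix.

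## 2. Role of the covariance shape and optimal error in $\mathcal G$

**Heuristic idea.** The best Gaussian forecast matches the first two posterior predictive moments, so its risk is a log-determinant involving $C=\operatorname{Cov}(\theta\mid X,A)$. This matrix can be recovered from posterior means. If a set of coordinates is revealed, the covariance between those coordinates and the updated mean is exactly a block of $C$. Before and after the update, each unrevealed coordinate behaves like a univariate normal mean. Linearizing these two descriptions gives $HC\approx I$.

### 2.1 Properties of the univariate risks

For $\gamma\le\omega$, put
$$U_{\mathcal D}(\gamma,\omega)=\operatorname{mmse}(\omega),\qquad U_{\mathcal G}(\gamma,\omega)=\mathbb E\frac{V_\gamma}{1+(\omega-\gamma)V_\gamma},$$
and $U_{\mathcal G[p]}(\gamma,\omega)=U_{\mathcal G[1]}(\gamma,\omega)=\operatorname{mmse}(\gamma)$. Then $\varrho_{\mathcal C}(s)=\frac12\int_\gamma^{\gamma+s}U_{\mathcal C}(\gamma,\omega)\,d\omega$. Write $\pi^\lambda$ for the law of $\lambda\vartheta$.

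**Lemma 2.1.** *Let $\pi$ be nondegenerate with compact support.*

*[a] We have $\operatorname{mmse}(\omega)\le U_{\mathcal C}(\gamma,\omega)\le\operatorname{mmse}(\gamma)$, and $U_{\mathcal C}$ is nonincreasing in $\gamma$.*

*[b] Let $\pi$ be regular at $\alpha$. For $a\ge\alpha$, let $\omega_a$ minimize $\varrho_{\mathcal C}(\omega-\gamma)+\psi_a(\omega)$ over $\omega\ge\gamma$. Then*
$$a=\omega_a\{1+U_{\mathcal C}(\gamma,\omega_a)\},\qquad T_{\mathcal C}(\pi,\alpha)=\frac12\int_\alpha^{\alpha+\beta}\log\frac a{\omega_a}\,da.\tag{2.1}$$

*[c] For each $\alpha$, the law $\pi^\lambda$ is regular at $\alpha$ for almost every $\lambda>0$.*

*Proof.* The quantity $U_{\mathcal G}(\gamma,\omega)$ is the least mean square error among estimators $f+gS_\omega$ whose coefficients are functions of $(S_t)_{t\le\gamma}$. This class grows with $\gamma$ and contains $\eta_\gamma(S_\gamma)$. This proves [a] for $\mathcal G$, and the other cases are immediate.

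Since $\varrho_{\mathcal C}\ge\varrho_{\mathcal D}$, the minimizer for $a=\alpha$ is $\gamma$. For $a>\alpha$, the derivative at $\gamma$ is negative, so each minimizer is stationary. This gives the first identity in (2.1). The second follows from the envelope theorem, since $\partial_a\psi_a(\omega)=\frac12\log(a/\omega)$.

For [c], set $x=\lambda^2\omega$. Up to a constant, the function to be minimized is $I(x)-\frac\alpha2\log x+\frac12\lambda^{-2}x$. Its minimum is concave in $\lambda^{-2}$, and the minimizer is unique wherever the minimum is differentiable. By Sard's theorem, all critical points are nondegenerate for almost every $\lambda$. ∎

### 2.2 Posterior marginals

For the rest of Section 2, $\pi$ is regular at $\alpha$ and supported in $[-L,L]$, and $\theta\sim\pi^{\otimes n}$.

We use two known results, valid for any compactly supported i.i.d. prior and a design with $m$ rows, $m/n\to a$. First,
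$$n^{-1}I(\theta;A\theta+Z\mid A)\to\min_{\omega>0}\{I(\omega)+\psi_a(\omega)\}\tag{2.2}$$
(Barbier and Macris, 2019; Barbier et al., 2019). Second, the information density $\log\{p(X\mid\theta,A)/p(X\mid A)\}$ has variance $O(n)$, uniformly over priors with a common fourth-moment bound (Reeves and Pfister, 2016, Lemma 11).

By regularity and the implicit function theorem, $(1-\kappa)I+\psi_\alpha$ has a unique minimizer $\gamma_\kappa=\gamma+O(\kappa)$ for all small $\kappa\ge0$. Fix such a $\kappa$.

**Lemma 2.2.** *Consider the model with only $n'$ columns, where $n'/n\to1-\kappa$ and the entries still have variance $1/n$. Let $z,z'$ be independent posterior draws of the noise, and let $\bar z$ be its posterior mean. Then, in $L^1$,*
$$|z|^2/n\to\alpha,\qquad z\cdot z'/n\to\gamma_\kappa,\qquad z\cdot\bar z/n\to\gamma_\kappa,\qquad|\bar z|^2/n\to\gamma_\kappa .$$

*Proof.* Let $\imath_t$ be the information density for the observation $tA\theta+Z$. Rescale (2.2), using the monotonicity of mutual information in the scale. With the variance bound, this gives
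$$\imath_t/n\to\min_\omega\{(1-\kappa)I(t^2\omega)+\psi_\alpha(\omega)\}$$
in probability. At $t=1$ the minimizer is unique. The limit is therefore differentiable there, with derivative $(1-\kappa)\gamma_\kappa\operatorname{mmse}(\gamma_\kappa)=\alpha-\gamma_\kappa$.

Writing $\langle\cdot\rangle$ for the posterior average over $z$, we have the identity
$$\imath_1-\imath_{1+\delta}=\log\big\langle\exp\{-\delta\,z\cdot(z-Z)-\tfrac12\delta^2|z-Z|^2\}\big\rangle .$$
Also $|z-Z|^2\le4L^2\|A\|^2n$. Hence, for small $\delta$ of either sign,
$$n^{-1}\log\big\langle e^{-\delta z\cdot(z-Z)}\big\rangle\le-\delta(\alpha-\gamma_\kappa)+o(\delta)+o_P(1).$$
Chernoff's bound gives $z\cdot(z-Z)/n\to\alpha-\gamma_\kappa$ in probability.

The pair $(z,Z)$ has the law of $(z,z')$, and $z$ is marginally standard normal. The first two limits follow, with uniform integrability giving convergence in $L^1$. The last two follow by taking conditional expectations. ∎

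Let $J\subset\{3,\dots,n\}$ have $\lfloor\kappa n\rfloor$ elements, and put
$$\hat\theta^J=\mathbb E[\theta\mid X,A,\theta_J],\qquad h^J=A^\top(X-A\hat\theta^J)+\gamma_\kappa\hat\theta^J.$$

**Lemma 2.3.** *The pairs $(h_i,h_i^J)$, $i=1,2$, converge jointly in law to two independent copies of $(S_\gamma,S_{\gamma_\kappa})$. The variables*
$$\hat\theta_1-\eta_\gamma(h_1),\qquad \hat\theta_1^J-\eta_{\gamma_\kappa}(h_1^J),\qquad C_{11}-v_1,\qquad (A^\top AC)_{11}-\gamma v_1$$
*tend to zero in probability. All these variables have bounded moments of every order.*

*Proof.* Let $a_j$ be the columns of $A$. We have $h_i^J=\mathbb E[a_i\cdot Z+\gamma_\kappa\theta_i\mid X,A,\theta_J]$, and similarly for $h_i$. Also $(A^\top AC)_{11}=-\operatorname{Cov}(a_1\cdot Z,\theta_1\mid X,A)$. These identities give the moment bounds.

Let $P_0$ be the law under which $(A,\theta)$ is unchanged but $X=\sum_{j>2}a_j\theta_j+Z$. Put $z=X-\sum_{j>2}a_j\theta_j$. Let $\langle\cdot\rangle_J$ be the $P_0$-conditional expectation given $X$, $(a_j)_{j>2}$ and $\theta_J$. For $x\in\mathbb R^2$, define
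$$a(x)=x_1a_1+x_2a_2,\qquad \Lambda_J(x)=\big\langle e^{a(x)\cdot z-|a(x)|^2/2}\big\rangle_J,\qquad g_i^J=a_i\cdot\langle z\rangle_J .$$
The true law of $(X,A,\theta_J,\theta_1,\theta_2)$ has density $\Lambda_J(\theta_1,\theta_2)$ with respect to $P_0$. We claim that, under $P_0$,
$$\log\Lambda_J(x)=x\cdot g^J-\tfrac12\gamma_\kappa|x|^2+o_P(1),\tag{2.3}$$
locally uniformly in $x$, and that the same holds for the gradients.

Fix $x$. The contribution of $\{|z|^2>2\alpha n\}$ to $\Lambda_J(x)$ has expectation $\mathbb P(|Z+a(x)|^2>2\alpha n)\to0$. Also $|a(x)|^2\to\alpha|x|^2$. It therefore suffices to compare
$$F_1=e^{-\alpha|x|^2/2}\big\langle e^{a(x)\cdot z}\,\mathbb 1\{|z|^2\le2\alpha n\}\big\rangle_J\quad\text{and}\quad F_2=e^{x\cdot g^J-\gamma_\kappa|x|^2/2}.$$
Integrate over $a_1,a_2$, using $\mathbb Ee^{a(x)\cdot y}=e^{|x|^2|y|^2/(2n)}$. By Lemma 2.2, the conditional expectations of $F_1^2$, $F_1F_2$ and $F_2^2$ all tend in probability to $e^{\gamma_\kappa|x|^2}$. Thus $F_1-F_2\to0$, which proves (2.3) pointwise. The function $\log\Lambda_J(x)+|a(x)|^2/2-x\cdot g^J$ is convex and has a smooth deterministic limit. Its convergence is therefore locally uniform, together with that of its gradient. The same argument applies with $(J,\gamma_\kappa)$ replaced by $(\emptyset,\gamma)$.

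Lemma 2.2 and conditional expectation also give $\langle z\rangle_\emptyset\cdot\langle z\rangle_J/n\to\gamma$. So, under $P_0$, the pairs $(g_i^\emptyset,g_i^J)$ converge to independent copies of $(W_\gamma,W_{\gamma_\kappa})$, independently of $(\theta_1,\theta_2)$. The limit of $\Lambda_J(\theta_1,\theta_2)$ has mean one. By Le Cam's first and third lemmas, (2.3) persists under the true law, and the pairs then converge to independent copies of $(S_\gamma,S_{\gamma_\kappa})$.

Finally, the posterior of $(\theta_1,\theta_2)$ given $(X,A,\theta_J)$ is proportional to $\Lambda_J(x)\pi^{\otimes2}(dx)$, and
$$\mathbb E[a_i\cdot Z\mid X,A,\theta_J,(\theta_1,\theta_2)=x]=\partial_i\log\Lambda_J(x)=g_i^J-\gamma_\kappa x_i+o_P(1).$$
It follows that $h_i^J=g_i^J+o_P(1)$ and $\hat\theta_i^J=\eta_{\gamma_\kappa}(g_i^J)+o_P(1)$. The same identities for the empty set give the assertions about $h_i$, $\hat\theta_1$, $C_{11}$ and $(A^\top AC)_{11}$. ∎

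By exchangeability and Chebyshev's inequality, the empirical law of the $v_i$ converges in probability to the law of $V_\gamma$. In particular, $n^{-1}\operatorname{tr}C\to\bar v$.

### 2.3 The posterior covariance and its spectrum

**Lemma 2.4.** *The matrix $M=DHC-D$ satisfies $\mathbb E\|M\|_*=o(n)$.*

*Proof.* We have $M_{11}=C_{11}-v_1+v_1\{(A^\top AC)_{11}-\gamma C_{11}\}$, which tends to zero in $L^1$. So the diagonal part of $M$ has expected trace norm $o(n)$.

For the off-diagonal part, take $\kappa>0$ and put $\Delta=\hat\theta^J-\hat\theta$ and $\xi=DH\Delta$. The definitions of $h$ and $h^J$ give
$$\xi=\Delta-D(h^J-h)+(\gamma_\kappa-\gamma)D\hat\theta^J .$$
Since $\pi$ has compact support, $\eta_\omega''$ and $\partial_\omega\eta_\omega$ are bounded. For $i\notin J$, Lemma 2.3 and Taylor's formula yield
$$|\xi_i|\le K\{|h_i^J-h_i|^2+\kappa\}+o_P(1).$$
As $\mathbb E(S_{\gamma_\kappa}-S_\gamma)^4=O(\kappa^2)$, we obtain $\limsup_n\mathbb E\xi_i^2\le K\kappa^2$, with $K$ independent of $\kappa$.

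For $j\in J$, the tower property shows that $\mathbb E[\Delta(\theta_j-\hat\theta_j)\mid X,A]$ is the $j$th column of $C$. Writing $P_J$ for the coordinate projection, we get
$$P_{J^c}MP_J=\mathbb E\big[P_{J^c}\xi\,\{P_J(\theta-\hat\theta)\}^\top\mid X,A\big].$$
Since $|P_J(\theta-\hat\theta)|\le2L\sqrt{\kappa n}$, this matrix has expected trace norm at most $(K\kappa^{3/2}+o(1))n$. By symmetry, the bound holds for every $J$ of the same size.

The average of $P_{J^c}MP_J$ over all such $J$ is $\{\kappa(1-\kappa)+o(1)\}$ times the off-diagonal part of $M$. That part therefore has expected trace norm at most $(K\sqrt\kappa+o(1))n$. Let $\kappa\to0$. ∎

The diagonal matrix $D^{-1}-\gamma I$ depends on $A$ and may have negative entries. The next lemma shows that the limiting spectrum of $H$ is nevertheless positive. Let $B_k$ consist of the first $k$ rows of $B$, and take $\omega_a$ from Lemma 2.1[b] with $\mathcal C=\mathcal G$.

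**Lemma 2.5.** *Let $k/n\to a-\alpha\in[0,\beta]$. The empirical spectral law of $H+B_k^\top B_k$ converges in probability to a law $\nu_a$ supported in $[c_a,\infty)$ for some $c_a>0$. Moreover,*
$$\int x^{-1}\,d\nu_a=a/\omega_a-1.$$

*Proof.* Put $U(\omega)=\mathbb E(V_\gamma^{-1}-\gamma+\omega)^{-1}$. This extends $U_{\mathcal G}(\gamma,\cdot)$ analytically to $\operatorname{Re}\omega>\gamma-L^{-2}$. By Lemma A.1, the limit $\nu_a$ exists. Its Stieltjes transform at $z\in\mathbb C^+$ is the unique solution $u\in\mathbb C^+$ of $u=U(a/(1+u)-z)$.

We locate the support by the inverse-function argument of Silverstein and Choi (1995). Define
$$z_a(\omega)=\frac a{1+U(\omega)}-\omega .$$
Suppose that $z_a'(\omega)<0$ at a real point $\omega$. The local inverse of $z_a$ then maps the upper half-plane into the lower one. Composing it with $U$ gives a solution in $\mathbb C^+$ of the equation above, which extends analytically with real values on the real axis. Hence $z_a(\omega)$ lies outside the support of $\nu_a$, and the Stieltjes transform there equals $U(\omega)$.

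By Cauchy–Schwarz, $2U'^2\le UU''$ on the real axis, so $1/U$ is concave. Consequently $z_a$ is concave, and it tends to $-\infty$ as $\omega\to\infty$. If $a>\alpha$, then $z_a(\gamma)>0$. If $a=\alpha$, then (1.4) gives $z_a(\gamma)=0$ and $z_a'(\gamma)=\gamma^2\mathbb EV_\gamma^2/\alpha-1<0$.

In either case, $z_a$ has exactly one zero in $[\gamma,\infty)$, with negative derivative there. By (2.1), this zero is $\omega_a$. Thus $z_a'<0$ on an interval $(\omega_a-\delta,\infty)$, whose image is $(-\infty,c_a)$ with $c_a>0$. At $z=0$, the Stieltjes transform is $U(\omega_a)=a/\omega_a-1$. ∎

### 2.4 Determining the Bayes risks

*Proof of Theorem 1.3.* Fix $0<c<c_\alpha$ and let $\tilde C=(H\vee c)^{-1}$. We first show that
$$\mathbb E\|C-\tilde C\|_*=o(n).\tag{2.4}$$
Write
$$C-\tilde C=\tilde C(\tilde C^{-1}-H)C+\tilde CD^{-1}M .$$
The first term has rank $o_P(n)$ by Lemma 2.5. For any $\delta>0$, the second is the sum of a matrix of rank at most $\#\{i:v_i<\delta\}$ and a matrix of trace norm at most $\|M\|_*/(c\delta)$. Since $V_\gamma>0$ almost surely, Lemma 2.4 shows that the empirical spectral law of $C-\tilde C$ tends to the point mass at zero.

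All eigenvalues of $C-\tilde C$ are at least $-1/c$, so the negative ones sum to $o_P(n)$. The trace is also $o_P(n)$, because $n^{-1}\operatorname{tr}C$ and $n^{-1}\operatorname{tr}\tilde C$ both tend to $\bar v$. Bounded convergence now gives (2.4).

The loss of $N(\mu,\Sigma)$ is
$$\tfrac12\big\{\log\det\Sigma+\operatorname{tr}\Sigma^{-1}-m_2+(B\theta-\mu)^\top\Sigma^{-1}(B\theta-\mu)\big\}.\tag{2.5}$$
Its posterior expectation is minimized by matching moments. With $b_k$ denoting the rows of $B$, the Bayes risks in $\mathcal G$ and $\mathcal G[p]$ are
$$\tfrac12\mathbb E\log\det(I+BCB^\top)\qquad\text{and}\qquad\tfrac12\sum_k\mathbb E\log(1+b_k^\top Cb_k).$$
The density $N(B\hat\theta,(1+n^{-1}\operatorname{tr}C)I)$ belongs to $\mathcal G[1]$ and has Bayes risk $\frac{m_2}2\mathbb E\log(1+n^{-1}\operatorname{tr}C)$. By (2.4), $b_k^\top Cb_k\to\bar v$ in $L^1$. This settles $\mathcal G[p]$ and $\mathcal G[1]$.

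For $\mathcal G$, replacing $C$ by $\tilde C$ changes both the log-determinant and the posterior expected loss by at most $\|B\|^2\|C-\tilde C\|_*$. Put $\tilde C_k=(\tilde C^{-1}+B_k^\top B_k)^{-1}$. Adding one row at a time gives
$$\log\det(I+B\tilde CB^\top)=\sum_{k=1}^{m_2}\log(1+b_k^\top\tilde C_{k-1}b_k).$$
Here $b_k$ is independent of $\tilde C_{k-1}$, and $\|\tilde C_{k-1}\|\le1/c$. So the quadratic form differs from $n^{-1}\operatorname{tr}\tilde C_{k-1}$ by $O(n^{-1/2})$ in $L^2$. When $k/n\to a-\alpha$, this normalized trace tends to $a/\omega_a-1$ by Lemma 2.5. Dominated convergence and (2.1) give the limit $T_{\mathcal G}$.

In $\mathcal D$, the Bayes risk is $I(\theta;Y\mid X,A,B)$. By the chain rule and (2.2), its normalized limit is $\min(I+\psi_{\alpha+\beta})-I(\gamma)-\psi_\alpha(\gamma)$. Since $\psi_{\alpha+\beta}-\psi_\alpha$ is decreasing, this minimum is attained in $[\gamma,\infty)$. The limit is therefore $T_{\mathcal D}$. ∎

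## 3. Restricted minimax predictive risk of $\mathcal G$

Let $\alpha_0=\epsilon$ if $q=0$, and $\alpha_0=0$ otherwise. Write $R_{n,\mathcal C}$ for the minimax risk divided by $n$.

### 3.1 Lower bound

**Lemma 3.1.** *We have $\liminf_nR_{n,\mathcal C}\ge R_{\mathcal C}(\alpha)$.*

*Proof.* Let $\pi\in\mathfrak M(\alpha)$ be supported in $[-L,L]$. Then $\pi^{\otimes n}(\Theta_n)\to1$. Let $\hat p$ be the Bayes rule in $\mathcal C$ for $\pi^{\otimes n}$ conditioned on $\Theta_n$. Its risk is at most $Kn$ throughout $[-L,L]^n$. For the Gaussian classes this follows from (2.5), and for $\mathcal D$ from convexity of the divergence. The Bayes risk under $\pi^{\otimes n}$ is therefore at most $nR_{n,\mathcal C}+o(n)$. Apply Theorem 1.3. ∎

Fix $\alpha_1>\alpha_0$. By Lemma A.2, a plug-in density based on $\lfloor\alpha_1n\rfloor$ rows has maximum risk $O(n)$. Apply Lemma 3.1 and recall that $T_{\mathcal G[1]}=\frac\beta2\log(1+\bar v)$. We obtain constants $K$ and $\gamma_0>0$ such that
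$$R_{\mathcal C}(\alpha')\le K,\qquad\bar v\le K,\qquad\gamma\ge\gamma_0\qquad\text{for all }\alpha'\ge\alpha_1,\ \pi\in\mathfrak M(\alpha').\tag{3.1}$$

### 3.2 Upper bound

A fixed $\theta\in\Theta_n$ may have unbounded coordinates, and it is not an i.i.d. sample. We handle the first difficulty by guessing a coarse rounding of $\theta$, and the second by perturbing the responses many times.

**Lemma 3.2.** *If $\alpha_0<\alpha'<\alpha$, then $\limsup_nR_{n,\mathcal C}\le R_{\mathcal C}(\alpha')$.*

*Proof.* It suffices to treat $\mathcal D$, $\mathcal G$ and $\mathcal G[1]$. A *candidate* is a compactly supported law $\nu$ on $\mathbb R^n$, with mean $\mu_\nu$ and covariance $C_\nu$. In the three classes, it gives the respective forecasts
$$\int N(Bx,I)\,\nu(dx),\qquad N(B\mu_\nu,I+BC_\nu B^\top),\qquad N\big(B\mu_\nu,(1+n^{-1}\operatorname{tr}C_\nu)I\big).$$
Let $\ell(\theta,\nu)$ be the loss averaged over $B$.

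Each forecast is a mixture of normal laws with covariance $I$, so its negative logarithm has Hessian at most $I$. Thus $\ell(\cdot,\nu)$ is nonnegative with Hessian at most $(m_2/n)I$. It follows that $|\nabla\ell|^2\le2(m_2/n)\ell$, and so $\sqrt{\ell(\cdot,\nu)}$ is $K$-Lipschitz. For the Gaussian classes, (2.5) also gives
$$\ell(\theta,\nu)=f_\nu+(\theta-\mu_\nu)^\top\Gamma_\nu(\theta-\mu_\nu),\qquad0\preceq\Gamma_\nu\preceq KI,\quad0\le f_\nu\le K\operatorname{tr}C_\nu,\tag{3.2}$$
where $f_\nu$ and $\Gamma_\nu$ do not depend on $\theta$.

Split the past data into $(X_0,A_0)$, with $\lfloor\alpha'n\rfloor$ rows and noise $Z_0$, and the remainder $(X_1,A_1)$. Let $\tilde\theta$ and $K_0$ be the estimator and constant of Lemma A.2, applied to $(X_0,A_0)$.

*Step 1: constants.* Fix a small $\zeta>0$ with $K_1:=\zeta^{-3}\ge4K_0$. Below, $K$ does not depend on $\zeta$. Make the following choices in order.

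1. Let $c$ be the exponent of Lemma A.4 for accuracy $\zeta$, squared distances at most $3K_1n$, and the matrices in (3.2). Put $\delta=\min(\zeta,c/4)$.
2. Take $L$, $w(\cdot)$ and $\mathcal W(\cdot)$ from Lemma A.3 with constants $K_0,\delta$. Put $\lambda=1-\zeta/L$.
3. Choose $\tau\in(0,\zeta)$ so that $8\alpha'\tau^2/(1-\lambda^2)\le\delta/2$.
4. Choose a finite set $\mathcal P\subset\mathfrak M(\alpha')$ of laws on $[-L,L]$ such that every law on $[-L,L]$ with $q$th moment at most $\epsilon$ is within $\tau$ of $\mathcal P$ in quadratic Wasserstein distance.

The last choice is possible by total boundedness. Indeed, a small mixture makes any such law nondegenerate with moment below $\epsilon$, and a slight contraction then makes it regular by Lemma 2.1[c].

*Step 2: the list.* Draw independent standard normal vectors $\xi_j$, $1\le j\le\lceil e^{\delta n}\rceil$. For each $w\in\mathcal W(\tilde\theta)$, $\pi\in\mathcal P$ and $j$, form the responses
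$$\lambda(X_0-A_0w)+\sqrt{1-\lambda^2}\,\xi_j .\tag{3.3}$$
Compute the posterior under $\pi^{\otimes n}$ from these responses and $A_0$, and translate it by $w$. Keep the resulting candidate if $|\mu_\nu-\tilde\theta|^2\le K_1n$. Add the point mass at $\tilde\theta$. For large $n$, the resulting list $\mathcal L$ has at most $e^{3\delta n}$ members.

*Step 3: the list contains a good candidate.* We show that, for large $n$ and uniformly in $\theta\in\Theta_n$,
$$\mathbb E\min_{\nu\in\mathcal L}\ell(\theta,\nu)\le n\{R_{\mathcal C}(\alpha')+K\zeta\}.\tag{3.4}$$

Fix $\theta$ and set $w=w(\theta)$, which is nonrandom. The vector $\lambda(\theta-w)$ lies in $\Theta_n\cap[-L,L]^n$. Choose $\pi\in\mathcal P$ within $\tau$ of its empirical law. Let $\theta'$ be an independent i.i.d. sample from $\pi$, rearranged in the order of the coordinates of $\theta-w$. With probability tending to one, uniformly in $\theta$,
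$$|\theta'-\lambda(\theta-w)|\le2\tau\sqrt n .\tag{3.5}$$
In particular, $\mathbb E|\theta-w-\theta'|^2\le K\zeta^2n$ for large $n$.

For these $w$ and $\pi$, let $\nu(\xi)$ be the candidate obtained by using $\xi$ in (3.3), and put
$$F(\xi)=\ell(\theta,\nu(\xi))+\zeta|\mu_{\nu(\xi)}-\theta|^2 .$$
Let $\xi'=\xi_0+d$, where $\xi_0$ is a fresh standard normal vector and
$$d=A_0\{\theta'-\lambda(\theta-w)\}/\sqrt{1-\lambda^2}.$$
With $\xi'$ in place of $\xi_j$, the responses (3.3) are exactly $A_0\theta'$ plus independent standard normal noise.

The risk of the posterior rule is invariant under permutations of $\theta'$, so the rearrangement has no effect on it. Section 2 therefore gives
$$\mathbb E\,\ell(w+\theta',\nu(\xi'))=n\{T_{\mathcal C}(\pi,\alpha')+o(1)\},\qquad\mathbb E|\mu_{\nu(\xi')}-w-\theta'|^2=n\{\bar v+o(1)\}.$$
Define $F^*=(1-\zeta)^{-1}\mathbb E[F(\xi')\mid A_0,Z_0,\theta']$. The Lipschitz property of $\sqrt\ell$ and (3.1) show that
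$$\mathbb EF^*\le n\{R_{\mathcal C}(\alpha')+K\zeta\}.$$

Now condition on $(A_0,Z_0,\theta')$. By Markov's inequality, the set $\{\xi:F(\xi)\le F^*\}$ has probability at least $\zeta$ under $N(d,I)$. By Cauchy–Schwarz, it has probability at least $\zeta^2e^{-|d|^2}$ under $N(0,I)$. By (3.5) and the choice of $\tau$, we have $|d|^2\le\delta n/2$ with probability tending to one. Hence, with probability tending to one, some $j$ satisfies $F(\xi_j)\le F^*$.

This candidate belongs to $\mathcal L$ provided that $|\tilde\theta-\theta|^2\le K_0n$ and $F^*\le\zeta K_1n/4$. So $\min_{\mathcal L}\ell\le F^*$ outside an event of probability $K\zeta^2+o(1)$. On that event, use the point mass at $\tilde\theta$. By Cauchy–Schwarz and Lemma A.2, its contribution to the expectation is at most $K\zeta n$. This proves (3.4).

*Step 4: selection.* In $\mathcal D$, use the uniform mixture of the listed forecasts. Its loss exceeds that of any member by at most $\log|\mathcal L|\le3\zeta n$.

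In the Gaussian classes, estimate (3.2) for each $\nu\in\mathcal L$ from $(X_1,A_1)$ by Lemma A.4, and select the candidate with the smallest estimate. The list is independent of these rows. If $|\tilde\theta-\theta|^2\le K_0n$, every listed candidate has $|\mu_\nu-\theta|^2\le3K_1n$. All the estimates are then accurate to $\zeta n$, except with probability $e^{(3\delta-c)n}\to0$.

Thus the selected loss is at most $\min_{\mathcal L}\ell+2\zeta n$ with probability tending to one. It is always at most $K\{(L^2+K_1)n+|\tilde\theta-\theta|^2\}$, so the exceptional event contributes $o(n)$ to the risk.

It remains to remove the randomization by the $\xi_j$. In $\mathcal D$, average the densities. In $\mathcal G$ and $\mathcal G[1]$, average the natural parameters $(\Sigma^{-1}\mu,\Sigma^{-1})$. This preserves the class and does not increase the risk, since the loss is convex in these parameters. Letting $\zeta\to0$ completes the proof. ∎

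### 3.3 Matching the bounds

For a fixed prior, the minimizer $\gamma$ can jump as $\alpha$ varies, so discarding a few rows might have a large effect. The next lemma shows that a slight contraction of the prior compensates for the discarded rows.

**Lemma 3.3.** *For $\alpha_1\le\alpha'<\alpha$, we have $R_{\mathcal C}(\alpha')\le R_{\mathcal C}(\alpha)+\beta(\alpha-\alpha')/\gamma_0$.*

*Proof.* Let $\pi\in\mathfrak M(\alpha')$ have minimizer $\gamma'$. By Lemma 2.1[c], we can choose $\lambda<1$ such that $\pi^\lambda\in\mathfrak M(\alpha)$ and
$$(\alpha-\alpha')/\gamma'<\lambda^{-2}-1<2(\alpha-\alpha')/\gamma'.$$
Then
$$\lambda^{-2}-\alpha/x>1-\alpha'/x\qquad\text{for }x\ge\gamma'.\tag{3.6}$$

Below, $I$ and $U_{\mathcal C}$ refer to $\pi$. Let $\gamma_*$ minimize $I(x)+\frac12(\lambda^{-2}x-\alpha\log x)$, so that the minimizer associated with $(\pi^\lambda,\alpha)$ is $\gamma_*/\lambda^2$. By (3.6) and the global minimality of $\gamma'$, we have $\gamma_*\le\gamma'$. Substitution in (1.6) gives
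$$\begin{aligned}2T_{\mathcal C}(\pi^\lambda,\alpha)={}&\int_\alpha^{\alpha+\beta}\log a\,da+\beta\log\lambda^2\\&+\min_{\omega\ge\gamma_*}\Big[\int_{\gamma_*}^\omega\Big\{U_{\mathcal C}(\gamma_*,x)+\lambda^{-2}-\frac\alpha x\Big\}dx-\beta\log\omega\Big].\end{aligned}$$
The same formula with $(1,\alpha',\gamma')$ in place of $(\lambda,\alpha,\gamma_*)$ gives $2T_{\mathcal C}(\pi,\alpha')$.

The part of the last integral over $[\gamma_*,\min(\omega,\gamma')]$ is nonnegative, because $U_{\mathcal C}(\gamma_*,x)\ge\operatorname{mmse}(x)$ and $\gamma_*$ is a global minimizer. For $x\ge\gamma'$, the integrand is at least $U_{\mathcal C}(\gamma',x)+1-\alpha'/x$, by Lemma 2.1[a] and (3.6). So the bracket at $\omega$ is at least the bracket for $(\pi,\alpha')$ at $\max(\omega,\gamma')$. The first integral increases with $\alpha$. Therefore
$$T_{\mathcal C}(\pi^\lambda,\alpha)\ge T_{\mathcal C}(\pi,\alpha')+\beta\log\lambda\ge T_{\mathcal C}(\pi,\alpha')-\beta(\alpha-\alpha')/\gamma_0 .\qquad∎$$

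*Proof of Theorem 1.1.* Fix $\alpha_1\in(\alpha_0,\alpha)$, combine Lemmas 3.1–3.3, and let $\alpha'\uparrow\alpha$. The limit is finite by (3.1). It is positive because $\mathfrak M(\alpha)$ is nonempty and $\omega_a<a$ in (2.1). ∎

### 3.4 Decision theoretic implications

*Proof of Theorem 1.2[a].* Jensen's inequality gives $\varrho_{\mathcal G}(s)\le\frac12\log(1+s\bar v)$. Taking $s=\beta/(1+\bar v)$ in (1.6), we find
$$T_{\mathcal G}\le\tfrac\beta2\log(1+\bar v)-\tfrac12\{x-\log(1+x)\},\qquad x=\frac{\beta\bar v}{1+\bar v}.$$
Let $v^*=\sup_{\mathfrak M(\alpha)}\bar v\in(0,\infty)$. The right side is continuous in $\bar v\in[0,v^*]$ and is everywhere smaller than $\frac\beta2\log(1+v^*)=R_{\mathcal G[p]}$. Hence $R_{\mathcal G}<R_{\mathcal G[p]}$.

To compare $\mathcal G$ with $\mathcal D$, we introduce a benchmark. If $q=0$, let $m_0(\omega)=\epsilon/\omega$. If $q>0$, let $m_0(\omega)=\sigma^2/(1+\omega\sigma^2)$, where $\pi_0=N(0,\sigma^2)$ has $q$th absolute moment $\epsilon$. The map $\omega\mapsto\omega\{1+m_0(\omega)\}$ has derivative at least one. Let $a\mapsto\omega_a^0$ be its inverse, and set
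$$R_0=\frac12\int_\alpha^{\alpha+\beta}\log(a/\omega_a^0)\,da .$$
All the points $\omega_a$ in (2.1) lie in $\Omega=[\gamma_0,\alpha+\beta]$. Consequently, an inequality between $U_{\mathcal C}$ and $m_0$ on $\Omega$ implies the same inequality between $T_{\mathcal C}$ and $R_0$. This remains true for strict inequalities and for inequalities up to $o(1)$.

We also use the continuity of $\operatorname{mmse}(\omega)$ under weak convergence of the prior (Wu and Verdú, 2012). Since mmse is monotone in $\omega$, pointwise asymptotic bounds by a continuous function hold uniformly on $\Omega$.

*Step 1: if $q=2$, then $R_{\mathcal G}=R_{\mathcal D}$.* The estimators in the proof of Lemma 2.1[a] include the linear ones. Hence $U_{\mathcal G}\le m_0$ and $R_{\mathcal G}\le R_0$. Approximating $\pi_0$ by members of $\mathfrak M(\alpha)$ gives $R_{\mathcal D}\ge R_0$.

*Step 2: if $q\ne2$, then $R_{\mathcal D}>R_0$.* It suffices to find a law with $q$th moment below $\epsilon$ and $\operatorname{mmse}>m_0$ on $\Omega$. Truncation and a slight contraction then produce such a law in $\mathfrak M(\alpha)$.

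Let $q>0$. The functions $1$, $x^2$ and $|x|^q$ are linearly independent. So there is a bounded $f$ with
$$\int f\,d\pi_0=0,\qquad\int x^2f\,d\pi_0>0,\qquad\int|x|^qf\,d\pi_0<0.$$
Consider $(1+tf)\pi_0$ for small $t>0$. Under this prior, the linear Bayes rule for $\pi_0$ has risk $m_0(\omega)+t(1+\omega\sigma^2)^{-2}\int x^2f\,d\pi_0$. The new posterior mean differs from that rule by $O(t)$ uniformly, so it lowers the risk by only $O(t^2)$. This gives the required law.

Let $q=0$. Take the two-point law $\pi_\delta$ of Lemma A.5 with $b=1/2$ and $\bar\omega=\alpha+\beta$. The mixture
$$(\epsilon-\delta)\operatorname{Unif}[-t,t]+(1-\epsilon+\delta)\pi_\delta$$
has mass less than $\epsilon$ away from zero. By concavity of mmse in the prior, there is $c>0$ such that, on $\Omega$ and for small $\delta$,
$$\omega\operatorname{mmse}(\omega)\ge\epsilon-\delta+c\,\delta\log\delta^{-1}-o(1)\qquad\text{as }t\to\infty.$$
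This exceeds $\epsilon$ for small $\delta$ and large $t$.

*Step 3: if $R_{\mathcal G}=R_{\mathcal D}$, then $R_{\mathcal D}\le R_0$.* Choose $\pi_k\in\mathfrak M(\alpha)$ with $T_{\mathcal D}(\pi_k,\alpha)\to R_{\mathcal D}$. Let $s_k$ be the minimizer in (1.6) for $\mathcal G$. Then
$$0\le\varrho_{\mathcal G}(s_k)-\varrho_{\mathcal D}(s_k)\le T_{\mathcal G}(\pi_k,\alpha)-T_{\mathcal D}(\pi_k,\alpha)\to0 .$$
By (2.1), $\beta/(1+v^*)\le s_k\le\alpha+\beta$. Pass to a subsequence along which $\gamma_k$ and $s_k$ have positive limits and $\pi_k$ converges vaguely to $\pi_\infty$. If $q>0$, then $\pi_\infty$ is a probability law with $q$th moment at most $\epsilon$. If $q=0$, then $\pi_\infty\{0\}\ge1-\epsilon$.

The difference $\varrho_{\mathcal G}-\varrho_{\mathcal D}$ is the expected divergence of the univariate Bayes predictive density from the normal density with the same two moments. At each value of the past observation, the marginal density converges to a positive limit, and the posterior converges weakly together with its moments. By Fatou's lemma and lower semicontinuity of the divergence, the limiting predictive density is normal at almost every value. Dividing characteristic functions shows that the limiting posterior is normal, possibly degenerate.

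If $q>0$, it follows that $\pi_\infty$ is normal, possibly degenerate. Its variance is at most $\sigma^2$, since centering a normal law decreases its absolute moments. Hence $\limsup_k\operatorname{mmse}_{\pi_k}\le m_0$.

If $q=0$, the limiting posterior has an atom at zero, so $\pi_\infty$ is concentrated at zero. The risk of hard thresholding is bounded and continuous, tends to $1/\omega$ at infinity, and is arbitrarily small at zero for a large threshold. So again $\limsup_k\operatorname{mmse}_{\pi_k}\le m_0$.

In both cases $R_{\mathcal D}\le R_0$. The three steps prove [a]. ∎

*Proof of Theorem 1.2[b].* Two univariate results are needed. Over priors with mass at least $1-\epsilon$ at zero, as $\epsilon\to0$:

- the supremum of $\omega\operatorname{mmse}(\omega)$ is asymptotic to $2\epsilon\log\epsilon^{-1}$ (Donoho and Johnstone, 1994);
- the supremum of the unrestricted Bayes predictive risk at variance ratio $r$ is asymptotic to $(1+r)^{-1}\epsilon\log\epsilon^{-1}$ (Mukherjee and Johnstone, 2015).

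The first result and (1.4) give $\bar v=O(\epsilon\log\epsilon^{-1})$ and $\gamma=\alpha+O(\bar v)$, uniformly over $\mathfrak M(\alpha)$. By (2.1), $\omega_{\alpha+\beta}=\alpha+\beta+O(\bar v)$. Both $\psi$ terms in (1.6) are therefore $O(\bar v^2)$. Since $\varrho_{\mathcal C}$ is $\bar v/2$-Lipschitz,
$$T_{\mathcal C}(\pi,\alpha)=\varrho_{\mathcal C}(\gamma/r)+O(\bar v^2).$$
The upper bounds follow from the two cited results.

For the lower bounds, use Lemma A.5 with $\delta=b\epsilon$, contracting slightly to obtain a regular prior. With $\bar\omega=\alpha$, it gives
$$\varrho_{\mathcal G}(\gamma/r)\ge(1-o(1))\,\beta\delta\mu^2/2\sim b^2r^{-1}\epsilon\log\epsilon^{-1}.$$
With $\bar\omega=\alpha+\beta$, it gives
$$\varrho_{\mathcal D}(\gamma/r)\ge\frac\gamma{2r}\operatorname{mmse}(\alpha+\beta)\ge(1-o(1))\,b^2(1+r)^{-1}\epsilon\log\epsilon^{-1}.$$
Let $b\uparrow1$. ∎

*Proof of Theorem 1.2[c].* We have $R_{\mathcal G[p]}=\frac\beta2\log(1+v^*)$, and $v^*$ does not depend on $\beta$.

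For $\mathcal G$, the integrand in (2.1) is $\log(1+u_a)$, where $u_a=U_{\mathcal G}(\gamma,\omega_a)\le1/(\omega_a-\gamma)$. As $\omega_a\ge a/(1+v^*)$, we get $\omega_a\sim a$ and $au_a\le1+o(1)$ as $a\to\infty$, uniformly in $\pi$. For any fixed $\pi$, we have $au_a\to1$ because $V_\gamma>0$. Thus $R_{\mathcal G}\sim\frac12\log\beta$.

For $\mathcal D$, we have $R_{\mathcal D}\ge R_0\sim\frac\epsilon2\log\beta$. Conditioning on whether $\vartheta=0$ and using (1.3) gives $\varrho_{\mathcal D}(s)\le\log2+\frac\epsilon2\log(1+s/\gamma)$. Taking $\gamma+s=\alpha+\beta$ in (1.6) gives the matching upper bound. ∎

## Appendix

**Lemma A.1.** *Let $G$ be $m\times n$ with independent $N(0,1/n)$ entries, where $m/n\to a$. Let $E$ be a real diagonal matrix, possibly dependent on $G$, whose empirical spectral law converges in probability to the law of a real variable $d$. Then the empirical spectral law of $E+G^\top G$ converges in probability. The Stieltjes transform of the limit at $z\in\mathbb C^+$ is the unique $u\in\mathbb C^+$ satisfying*
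$$u=\mathbb E\{d-z+a/(1+u)\}^{-1}.$$

*Proof.* When $E$ is independent of $G$, this is the Marchenko–Pastur theorem in the form of Silverstein and Bai (1995). Let $G'$ be an independent copy of $G$. Fix $z$ and put $s(E,G)=n^{-1}\operatorname{tr}(E+G^\top G-z)^{-1}$. It suffices to show that $s(E,G)-s(E,G')\to0$ in probability.

On $\{\|G\|\le2+\sqrt a\}$, the resolvent identity shows that $s(E,\cdot)$ is $Kn^{-1/2}$-Lipschitz in the Frobenius norm, uniformly in $E$. Extend its real and imaginary parts to Lipschitz functions and apply Gaussian concentration. For deterministic $E$, the probability that both norm bounds hold and $|s(E,G)-s(E,G')|>\delta$ is at most $Ke^{-c\delta^2n^2}$.

A union bound covers all diagonal matrices with entries in a fixed finite set. By tightness, with probability tending to one, the random $E$ differs from such a matrix by a matrix of arbitrarily small norm plus one of arbitrarily small relative rank. These changes have a uniformly small effect on $s$. ∎

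**Lemma A.2.** *Let $\alpha_1>\alpha_0$. There are an estimator $\tilde\theta$ based on $\lfloor\alpha_1n\rfloor$ rows and a constant $K_0$ such that, uniformly over $\Theta_n$,*
$$\mathbb P(|\tilde\theta-\theta|^2>K_0n)\to0,\qquad\mathbb E|\tilde\theta-\theta|^4\le K_0^2n^2\quad\text{for large }n.$$

*Proof.* Let $k=\lfloor\epsilon n\rfloor$ if $q=0$, and $k=\lfloor\min(\alpha_1,1)n/2\rfloor$ otherwise. Let $\theta^\circ$ retain the $k$ coordinates of $\theta$ that are largest in absolute value. The coordinates of $\theta-\theta^\circ$ are bounded by a constant. So $X-A\theta^\circ$ has independent centered normal coordinates of bounded variance.

Let $\tilde\theta$ be a least squares estimator among $k$-sparse vectors. Then $|\tilde\theta-\theta^\circ|\le2|X-A\theta^\circ|/\varsigma$, where $\varsigma$ is the least singular value of $A$ over the subspaces spanned by $\theta^\circ$ and $k$ coordinate vectors.

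For an $m\times j$ standard normal matrix with $j\le m$, the least singular value is at most $x$ with probability at most $(\sqrt m\,x)^{m-j+1}/(m-j+1)!$ (Chen and Dongarra, 2005). There are at most $2^n$ subspaces. Hence $\mathbb P(\varsigma\le t)\le2^n(Kt)^{cn}$ for $t\le1/K$ and some $c>0$. It follows that $\varsigma$ exceeds a positive constant with probability tending to one, and that $\mathbb E\varsigma^{-8}$ is bounded for large $n$. Cauchy–Schwarz gives the moment bound. ∎

**Lemma A.3.** *Given $K_0,\delta>0$, there is $L\ge2$ with the following property. For large $n$, there are a map $w:\mathbb R^n\to\mathbb R^n$ and sets $\mathcal W(y)$ of size at most $e^{\delta n}$ such that*
$$|\theta_i-w_i(\theta)|\le\min(|\theta_i|,L)\ \text{ for all }i,\qquad w(\theta)\in\mathcal W(y)\ \text{ whenever }|\theta-y|^2\le K_0n.$$

*Proof.* For an integer $N$, let $L=2N^2$ and $G_j=(2j-1)N+L\mathbb Z$, $1\le j\le N$. The open $N$-neighbourhoods of these grids are disjoint. So for some $j=j(\theta)$, at most $n/N$ coordinates of $\theta$ lie in the neighbourhood of $G_j$. Define $w(\theta)$ by rounding each coordinate toward zero to $G_j\cup\{0\}$. The first property follows.

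The number of points of $G_j$ between $\theta_i$ and $y_i$ is at most $1+|\theta_i-y_i|/N$. The term $1$ can be omitted when $\theta_i$ is outside the neighbourhood. Index $G_j\cup\{0\}$ by consecutive integers. If $|\theta-y|^2\le K_0n$, the index vectors of the roundings of $\theta$ and $y$ differ in $\ell_1$ by at most $k=\lceil(1+\sqrt{K_0})n/N\rceil$.

Let $\mathcal W(y)$ contain all vectors within this index distance of the rounding of $y$, for all $j$. Its size is at most $N2^k\binom{n+k}k$, which is at most $e^{\delta n}$ if $N$, and then $n$, is large. ∎

**Lemma A.4.** *Let $X_1=A_1\theta+Z_1$ have $k$ rows, where $k/n$ has a positive limit. Fix $K,\zeta>0$. For each $\mu\in\mathbb R^n$ and $0\preceq\Gamma\preceq KI$, there is a statistic $Q$ such that, whenever $d=\theta-\mu$ satisfies $|d|^2\le Kn$,*
$$\mathbb P(|Q-d^\top\Gamma d|>\zeta n)\le e^{-cn}\qquad\text{for }n\ge n_0 .$$
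*The constants $c>0$ and $n_0$ do not depend on $\mu$, $\Gamma$ or $\theta$.*

*Proof.* Put
$$y=X_1-A_1\mu,\qquad g=\frac nkA_1^\top y,\qquad Q=g^\top\Gamma g-\frac n{k^2}|y|^2\operatorname{tr}\Gamma .$$
Let $t=1+|d|^2/n$ and $\chi=|y|^2/(kt)$, so that $k\chi\sim\chi_k^2$. Gaussian conditioning gives
$$g\mid y\ \sim\ N\Big(\chi d,\ \frac{n\chi t}k\Big(I-\frac{dd^\top}{nt}\Big)\Big).$$
Hence $\mathbb E[Q\mid y]=(\chi^2-\chi/k)\,d^\top\Gamma d$. Outside an event of exponentially small probability, $\chi\le2$ and this conditional mean is within $\zeta n/2$ of $d^\top\Gamma d$.

For such $y$, the difference $Q-\mathbb E[Q\mid y]$ has two parts. One is a centered normal variable of variance $O(n)$. The other is a weighted sum of $n$ independent centered $\chi_1^2$ variables with bounded weights. Bernstein's inequality completes the proof. ∎

**Lemma A.5.** *Fix $\bar\omega>0$. Let $\pi_\delta$ have mass $1-\delta$ at zero and mass $\delta$ at $\mu>0$, where $\mu^2=2b\bar\omega^{-1}\log\delta^{-1}$. As $\delta\to0$,*
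$$\mathbb E\big[V_\omega\mathbb 1\{V_\omega\le1/\mu\}\big]\ge(1-o(1))\,\delta\mu^2,$$
*uniformly for $\omega\le\bar\omega$ and $b$ in compact subsets of $(0,1)$.*

*Proof.* Let $P$ be the posterior probability of $\mu$, so that $V_\omega=\mu^2P(1-P)$. The left side is at least
$$\delta\mu^2\,\mathbb E\big[(1-P)\mathbb 1\{P\le\mu^{-3}\}\mid\vartheta=\mu\big].$$
Given $\vartheta=\mu$, the posterior log-odds are at most $-(1-b)\log\delta^{-1}+O_P(\mu)$. The conditional expectation therefore tends to one. ∎
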